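\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of the Barrier Separation\\ in Inexact Online Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online mirror descent (OMD) is often run with subproblems that are solved only up to an additive error. Schlisselberg, Sherman, Koren and Mansour showed that barrier regularizers react to such errors in two very different ways. Polynomial accuracy preserves the usual regret bound for the log-barrier and the Tsallis entropies, while negative entropy needs exponential accuracy. We give a short, self-contained proof of this separation. For the log-barrier and Tsallis entropies, the usual one-step regret inequality, with the initial point as comparator, already keeps the iterates away from the boundary. This argument also extends the theorem from polytopes to convex sets. For negative entropy, the square roots of the weights satisfy a linear recursion with small additive errors, and unrolling it gives the regret bound.
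\end{abstract}

\section{Introduction}

Mirror descent \citep{NY83,BT03} adapts first-order optimization to the geometry of a decision set $\cK$ through a regularizer $R$. In the online version the learner plays $w_t\in\cK$, observes a loss vector $\ell_t$, and moves to the minimizer over $\cK$ of
\begin{equation}\label{eq:omd}
\phi_t(w)=\eta\ip{\ell_t}{w}+D_R(w,w_t),
\end{equation}
where $\eta>0$ is the learning rate and $D_R$ is the Bregman divergence. A numerical solver returns only an $\epsilon$-minimizer. That point becomes the center of the next subproblem, so an error can affect all later rounds.

\citet{SSKM} studied how small $\epsilon$ has to be. Their central result is a separation among barrier regularizers on the simplex (their Theorems~4--6).\footnote{All references to their statements and proofs are to the arXiv version.} When the curvature near a zero coordinate grows like $x^{-\nu}$ with $\nu>1$, an inverse-polynomial $\epsilon$ is enough. For negative entropy, where $\nu=1$, it is necessary and sufficient that $\epsilon$ be exponentially small in $\eta T$. Their upper bounds rest on a theory of \emph{balance}, which compares the approximate and exact trajectories along directions in the kernel of the constraint matrix. Here we prove the separation directly.

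\subsection{Summary of contributions}

\begin{itemize}
\item For $\nu>1$, we prove the polynomial tolerance with one scalar estimate and one induction (Theorem~\ref{thm:barrier}). A single inequality does two jobs. With comparator $w_1$ it shows that $D_R(w_1,w_t)$ grows at most linearly, which limits the curvature that the trajectory can encounter. With an arbitrary comparator it bounds the regret. The proof allows every learning rate and every closed convex subset of the simplex that contains the uniform distribution.

\item For negative entropy, we prove the exponential tolerance by unrolling a linear recursion (Theorem~\ref{thm:entropy}). No lower bound on any coordinate is needed. The original statement has a mismatch between the range of the losses and the exponent, which we correct. For completeness we also give the lower bound, in every dimension (Theorem~\ref{thm:lower}).
\end{itemize}

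Table~\ref{tab:compare} lists the steps that are eliminated. The whole proof of the separation is in Section~\ref{sec:analysis}. As a supplement, Appendix~\ref{app:stochastic} derives the stochastic guarantee of \citet[Theorem~7]{SSKM} from the same recursion. We do not revisit their results on smooth regularizers or their stochastic lower bound on polytopes.

\begin{table}[t]
\centering
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Regularizer} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
$\nu$-barrier, $\nu>1$ &
Mass-transfer bound on a step; multiplicative stability; approximate optimality conditions; exact and approximate balance; conversion of balance to a gradient bound &
Lemma~\ref{lem:gradient} and an induction on $D_R(w_1,w_t)$\\
\addlinespace
Negative entropy &
The same step and balance estimates; an induction keeping the best arm away from zero; entry and exit times of small coordinates &
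The linear recursion \eqref{eq:linear}\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two upper bounds, beyond the standard analysis of exact OMD.}
\label{tab:compare}
\end{table}

\subsection{Related work}

The closest work is \citet{SSKM}, and we know of no other proof of their separation. We keep their insight that barriers with $\nu>1$ hold the iterates a polynomial distance from the boundary. Their proof of this fact tests balance in the direction $w_1-w_t$, a relative of our potential $D_R(w_1,w_t)$. The lower-bound construction is theirs as well.

Comparing an approximate step with the exact step from the same point is an older idea. \citet{DGS14} use it for mirror descent with approximate projections, on a truncated domain where $\nabla R$ is Lipschitz. Confining inexact iterates by following their distance to a fixed point is familiar from the proximal point method \citep{R76}. We also use the three-point identity of \citet{CT93} and a scalar form of the co-coercivity inequality \citep[Theorem~2.1.5]{N04}. Square roots of weights appear in reparameterizations of exponentiated gradient \citep{AW20}, and propagating errors through an unnormalized linear recursion is standard in filtering \citep{DM04}.

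In offline optimization, inexact Bregman steps are analyzed under other error criteria by \citet{YT21} and \citet{MP26}. Exact mirror descent with logarithmic barriers is studied by \citet{DMT26}.

\section{Preliminaries}

Let $d\ge2$ and let $\cK$ be a closed convex subset of the simplex $\Delta_d$ that contains the uniform distribution. All trajectories start at $w_1=(1/d,\dots,1/d)$, and all losses lie in $[-1,1]^d$. The regret against $w\in\cK$ is
\[
\reg(w)=\sum_{t=1}^T\ip{\ell_t}{w_t-w}.
\]
Each summand has absolute value at most $2$.

\paragraph{Barrier regularization.}
We work with the class introduced by \citet{SSKM}.

\begin{definition}
For $\nu\ge1$, a \emph{$\nu$-barrier} is a function $R(w)=\sum_i r(w^i)$ such that, for some $c_1,c_2>0$,
\[
c_1x^{-\nu}\le r''(x)\le c_2x^{-\nu}\qquad(0<x\le1).
\]
The value $r(0)$ is the limit of $r$ at $0$, possibly $+\infty$.
\end{definition}

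Negative entropy, $r(x)=x\log x$, has $\nu=1$. The Tsallis entropies have $1<\nu<2$, and the log-barrier has $\nu=2$. The Bregman divergence is a sum of nonnegative terms:
\[
D_R(w,v)=\sum_iD_r(w^i,v^i),\qquad D_r(x,y)=\int_y^x\bigl(r'(z)-r'(y)\bigr)\,dz .
\]

\paragraph{Inexact online mirror descent.}
For $\epsilon>0$, an \emph{$\epsilon$-approximate trajectory} is a sequence in $\cK$ with $\phi_t(w_{t+1})\le\min_\cK\phi_t+\epsilon$ for all $t\le T$. Its points have positive coordinates, so that \eqref{eq:omd} is defined. As in \citet{SSKM}, $R$ is $1$-strongly convex on $\cK$ in a norm for which $\|\ell_t\|_*\le1$. We use this only through the consequence\footnote{Without this normalization, Pinsker's inequality still makes $R$ $c_1$-strongly convex in $\|\cdot\|_1$. The proof of \eqref{eq:general} then goes through with $\eta^2/(2c_1)$ in place of $\eta^2/2$.}
\begin{equation}\label{eq:sc}
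\phi_t(w)-\eta\ip{\ell_t}{w_t}\ \ge\ -\eta\|w-w_t\|+\tfrac12\|w-w_t\|^2\ \ge\ -\eta^2/2\qquad(w\in\cK).
\end{equation}

\paragraph{Additional notation.}
Superscripts denote coordinates, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. We put $L_t=\ell_1+\dots+\ell_t$ and $L_0=0$. Exponentials and square roots of vectors are taken coordinatewise.

\section{Barrier regularizers}

\subsection{Adversarial losses}

The next three statements make up the separation. They correspond, in order, to Theorems~4, 5 and~6 of \citet{SSKM}. The first says that an exponentially small error can defeat negative entropy.

\begin{theorem}\label{thm:lower}
Let $R$ be negative entropy on $\cK=\Delta_d$. If $\epsilon\ge\eta e^{-\eta T/3}$, then some losses in $[0,1]^d$ admit an $\epsilon$-approximate trajectory with $\reg(e_1)\ge T/6-2$.
\end{theorem}

A larger constant in the exponent restores the usual guarantee.

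\begin{theorem}\label{thm:entropy}
Let $R$ be negative entropy on $\cK=\Delta_d$, and let all loss coordinates lie in a subinterval of $[-1,1]$ of length $b$. If
$\epsilon\le\frac1{6d}e^{-b\eta T/2}\min\{\eta^4,T^{-2}\}$,
then every $\epsilon$-approximate trajectory and every $w\in\cK$ satisfy
\[
\reg(w)\le\frac{D_R(w,w_1)}{\eta}+6\eta T .
\]
\end{theorem}

For losses in $[0,1]^d$ this is exactly the threshold of \citet[Theorem~5]{SSKM}. That theorem is printed with the factor $e^{-\eta T/2}$ and losses in $[-1,1]^d$, and in that form it is false. Indeed, the losses $2\ell_t-\mathbf 1$ at rate $\eta$ have the same approximate trajectories as the losses $\ell_t$ at rate $2\eta$, and twice the regret. So Theorem~\ref{thm:lower} gives linear regret on $[-1,1]^d$ at $\epsilon=2\eta e^{-2\eta T/3}$. For $d=2$, $\eta=T^{-1/2}$ and large $T$, this error is below the printed threshold.

For $\nu>1$, the price of the errors is governed by a quantity that is polynomial in $\eta T$ and $d$:
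\begin{equation}\label{eq:beta}
\beta=c_2\Bigl((2d)^{\nu-1}+\frac{9(\nu-1)\eta Td}{c_1}\Bigr)^{\nu/(\nu-1)} .
\end{equation}

\begin{theorem}\label{thm:barrier}
Let $R$ be a $\nu$-barrier with $\nu>1$. For all $\eta,\epsilon>0$, every $\epsilon$-approximate trajectory and every $w\in\cK$ satisfy
\begin{equation}\label{eq:general}
\reg(w)\le\frac{D_R(w,w_1)}{\eta}+\frac{\eta T}{2}+\frac{2T\sqrt{2\beta\epsilon}}{\eta}.
\end{equation}
In particular, $\reg(w)\le D_R(w,w_1)/\eta+6\sqrt\nu\,\eta T$ whenever
\begin{equation}\label{eq:threshold}
\epsilon\le\frac{\eta^4}{c_2}\Bigl(\frac{16\eta Td}{c_1}+2(2d)^{\nu-1}\Bigr)^{-\nu/(\nu-1)} .
\end{equation}
\end{theorem}

The original theorem has $\min\{c_2,1/c_2\}$ in place of $1/c_2$ in \eqref{eq:threshold}. It also assumes that $\cK$ is a polytope and that $\eta\le1/(16c_1)$, and it leaves the constant in $O(\eta T)$ unspecified. Our constant is below $9$ for the log-barrier and the Tsallis entropies. Appendix~\ref{app:nu} shows that the factor $\sqrt\nu$ is unavoidable for large $\nu$, even under the original hypotheses.

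\subsection{Stochastic losses}

With i.i.d.\ losses, negative entropy tolerates polynomial errors on the full simplex. The following is Theorem~7 of \citet{SSKM}. It plays no part in the separation and is proved in Appendix~\ref{app:stochastic}.

\begin{theorem}\label{thm:stochastic}
Let $R$ be negative entropy on $\cK=\Delta_d$, and let the losses be i.i.d. Let $T\ge256$, $\delta\in(0,1)$, $\eta=\sqrt{(\log d)/T}$ and $\epsilon\le\delta/(6d^2T^4)$. With probability at least $1-\delta$, all $\epsilon$-approximate trajectories and all $w\in\cK$ satisfy $\reg(w)=O(\sqrt{T\log d})$.
\end{theorem}

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:step} records standard facts about one exact step. Section~\ref{sec:barrier} treats $\nu>1$, and Section~\ref{sec:entropy} treats negative entropy.

\subsection{The exact step}\label{sec:step}

Let $p_t$ minimize $\phi_t$ over $\cK$. Thus $p_t$ is the exact step from the \emph{approximate} iterate $w_t$. Its coordinates are positive: since $r'(x)\to-\infty$ as $x\to0$, a zero coordinate would give $\phi_t$ slope $-\infty$ from $p_t$ toward $w_1$. The functions $\phi_t$ and $R$ differ by an affine function, so first-order optimality at $p_t$ reads
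\[
D_R(w,p_t)\le\phi_t(w)-\phi_t(p_t)\qquad(w\in\cK).
\]
Taking $w=w_{t+1}$ gives the first inequality below, and bounding $\phi_t(p_t)$ by \eqref{eq:sc} gives the second:
\begin{align}
D_R(w_{t+1},p_t)&\le\epsilon,\label{eq:a}\\
D_R(w,p_t)&\le D_R(w,w_t)+\eta\ip{\ell_t}{w-w_t}+\eta^2/2 .\label{eq:b}
\end{align}
Finally, the three-point identity
$D_R(w,q)=D_R(w,p)-D_R(q,p)+\ip{\nabla R(p)-\nabla R(q)}{w-q}$
and $\|w-w_{t+1}\|_1\le2$ give
\begin{equation}\label{eq:c}
D_R(w,w_{t+1})\le D_R(w,p_t)+2\|\nabla R(w_{t+1})-\nabla R(p_t)\|_\infty .
\end{equation}

\subsection{Non-entropy barriers: Proof of Theorem~\ref{thm:barrier}}\label{sec:barrier}

Put $g=\sqrt{2\beta\epsilon}$. The next lemma controls the last term of \eqref{eq:c}. It needs to know the location of the exact step only, and \eqref{eq:b} supplies that.

\begin{lemma}\label{lem:gradient}
Suppose that $g\le\eta$ and $D_R(w_1,p_t)\le4\eta T$. Then $\|\nabla R(w_{t+1})-\nabla R(p_t)\|_\infty\le g$.
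\end{lemma}

\begin{proof}
First, $r''\le\beta$ on the interval
\[
J=\bigl\{x\in(0,1]:\ r'(x)\ge r'(\tfrac1{2d})-9\eta Td\bigr\}.
\]
For $x\ge\frac1{2d}$ this is immediate from $r''(x)\le c_2x^{-\nu}$. For smaller $x\in J$ it follows from the same bound and
\[
\frac{c_1}{\nu-1}\bigl(x^{1-\nu}-(2d)^{\nu-1}\bigr)\le\int_x^{1/(2d)}r''(z)\,dz\le9\eta Td .
\]

Fix a coordinate $i$ and write $y=p_t^i$. If $y<\frac1{2d}$, restricting the integral that defines $D_r(\frac1d,y)$ to $[\frac1{2d},\frac1d]$ gives
\[
4\eta T\ge D_r(\tfrac1d,y)\ge\tfrac1{2d}\bigl(r'(\tfrac1{2d})-r'(y)\bigr).
\]
Hence $r'(y)\ge r'(\frac1{2d})-8\eta Td$, and this also holds if $y\ge\frac1{2d}$.

Suppose that $|r'(w_{t+1}^i)-r'(y)|>g$. Choose $x$ strictly between $y$ and $w_{t+1}^i$ with $|r'(x)-r'(y)|=g$. Since $g\le\eta$, both $x$ and $y$ lie in $J$. By \eqref{eq:a},
\[
\epsilon\ \ge\ D_r(w_{t+1}^i,y)\ >\ D_r(x,y)\ \ge\ \frac1\beta\int_y^x\bigl(r'(z)-r'(y)\bigr)r''(z)\,dz\ =\ \frac{g^2}{2\beta}\ =\ \epsilon,
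\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $\kappa=\eta^2/2+2g$, so that \eqref{eq:general} says $\eta\,\reg(w)\le D_R(w,w_1)+\kappa T$. The regret never exceeds $2T$, so we may assume $\kappa\le2\eta$. In particular $g\le\eta$.

We show by induction that $D_R(w_1,w_t)\le4\eta(t-1)$, which is clear for $t=1$. If it holds at some $t\le T$, then \eqref{eq:b} with $w=w_1$ gives $D_R(w_1,p_t)\le4\eta(t-1)+2\eta+\kappa\le4\eta T$. So Lemma~\ref{lem:gradient} applies, and \eqref{eq:b} and \eqref{eq:c} yield
\begin{equation}\label{eq:key}
D_R(w,w_{t+1})\le D_R(w,w_t)+\eta\ip{\ell_t}{w-w_t}+\kappa\qquad(w\in\cK).
\end{equation}
Taking $w=w_1$ completes the induction. Thus \eqref{eq:key} holds in every round. Summing it for any $w$ with $D_R(w,w_1)<\infty$ proves \eqref{eq:general}.

The base of the power in \eqref{eq:beta} is at most $\nu$ times the base in \eqref{eq:threshold}. So \eqref{eq:threshold} implies $\beta\epsilon\le\nu^{\nu/(\nu-1)}\eta^4\le e\nu\eta^4$. The last assertion follows from $\frac12+2\sqrt{2e\nu}\le6\sqrt\nu$.
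\end{proof}

\subsection{Negative entropy: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:entropy}}\label{sec:entropy}

Now $\cK=\Delta_d$ and $D_R$ is the Kullback--Leibler divergence. We use the Gibbs variational formula: for positive $v\in\Delta_d$ and any $\ell\in\mathbb R^d$,
\begin{equation}\label{eq:gibbs}
\min_{w\in\Delta_d}\bigl\{\eta\ip{\ell}{w}+D_R(w,v)\bigr\}=-\log\ip{v}{e^{-\eta\ell}},
\quad\text{attained at } w^i\propto v^ie^{-\eta\ell^i}.
\end{equation}
For the lower bound we follow \citet{SSKM}: make one weight tiny, then stop moving.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $T>12$, since otherwise zero losses suffice. Let $\tau=\lceil T/3\rceil+1$. In the first $\tau$ rounds, use the loss $e_1$ and exact steps. The first coordinate decreases to $a=1/(1+(d-1)e^{\eta\tau})\le\min\{e^{-\eta\tau},\frac12\}$. In the remaining rounds, use the loss $\mathbf 1-e_1$ and set $w_{t+1}=w_t$. This is allowed because, by \eqref{eq:gibbs},
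\[
\phi_t(w_t)-\min\phi_t=-\eta a+\log\bigl(1+a(e^\eta-1)\bigr)\le a\eta e^{\eta}\le\eta e^{-\eta T/3}\le\epsilon .
\]
The regret against $e_1$ is at least $-(1-a)\tau+(1-a)(T-\tau)\ge T/6-2$.
\end{proof}

For the upper bound, set
\[
x_t=\sqrt{w_t},\qquad A_t=\mathrm{diag}(e^{-\eta\ell_t/2}),\qquad N_t=\prod_{s=1}^t\|A_sx_s\|_2,\qquad y_t=N_tx_{t+1},
\]
with $N_0=1$. Each $x_t$ is a Euclidean unit vector, so $\|y_t\|_2=N_t$. By \eqref{eq:gibbs}, $\sqrt{p_t}=A_tx_t/\|A_tx_t\|_2$. The inequality $\log z\ge2(1-z^{-1/2})$ gives the usual Hellinger bound
\[
D_R(q,p)\ge2-2\ip{\sqrt q}{\sqrt p}=\|\sqrt q-\sqrt p\|_2^2 .
\]
So by \eqref{eq:a}, the error $\xi_t=x_{t+1}-\sqrt{p_t}$ has norm at most $\sqrt\epsilon$. Multiplying by $N_t$, we obtain
\begin{equation}\label{eq:linear}
y_t=A_ty_{t-1}+N_t\xi_t,\qquad\|\xi_t\|_2\le\sqrt\epsilon .
\end{equation}
The normalizer records the learner's loss. Indeed $\|A_tx_t\|_2^2=\ip{w_t}{e^{-\eta\ell_t}}$, and Hoeffding's lemma ($\log\mathbb Ee^{-\eta X}\le-\eta\mathbb EX+\eta^2/2$ for $X\in[-1,1]$) gives
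\begin{equation}\label{eq:mix}
\eta\sum_{t=1}^T\ip{\ell_t}{w_t}\le-\log N_T^2+\eta^2T/2 .
\end{equation}

The amplification of errors in \eqref{eq:linear} depends on how much can be gained by switching arms once. Define
\[
m(s,t)=\min_i\,(L_t^i-L_s^i),\qquad
\alpha=\max_{0\le s\le t\le T}\bigl\{m(0,t)-m(0,s)-m(s,t)\bigr\}.
\]

\begin{lemma}\label{lem:entropy}
If $\theta:=T\sqrt{de^{\eta\alpha}\epsilon}\le1/\sqrt6$, then $\eta\,\reg(w)\le D_R(w,w_1)+\eta^2T/2+12\theta$ for all $w\in\Delta_d$.
\end{lemma}

\begin{proof}
Let $Z_t=\|A_t\cdots A_1x_1\|_2$. Unrolling \eqref{eq:linear} and taking norms gives
\[
|N_t-Z_t|\le\sqrt\epsilon\sum_{s=1}^tN_s\|A_t\cdots A_{s+1}\|_{\mathrm{op}}
=\sqrt\epsilon\sum_{s=1}^tN_se^{-\eta m(s,t)/2}.
\]
Since $Z_t^2=\ip{w_1}{e^{-\eta L_t}}$ lies between $e^{-\eta m(0,t)}/d$ and $e^{-\eta m(0,t)}$, we have $Z_se^{-\eta m(s,t)/2}\le\sqrt{de^{\eta\alpha}}\,Z_t$. The ratios $\rho_t=N_t/Z_t$ therefore satisfy
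\[
|\rho_t-1|\le\theta\max_{s\le T}\rho_s\qquad(t\le T).
\]
This gives first $\max_s\rho_s\le1/(1-\theta)$ and then $\rho_T\ge(1-2\theta)/(1-\theta)$. Hence $\log(1/\rho_T)\le\theta/(1-2\theta)\le6\theta$. By \eqref{eq:gibbs},
\[
-\log N_T^2\le-\log Z_T^2+12\theta\le\eta\ip{L_T}{w}+D_R(w,w_1)+12\theta .
\]
Substitute this in \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Given $s\le t$, take an arm that is best on the longer of $(0,s]$ and $(s,t]$. On the shorter interval its loss exceeds the best by at most $bT/2$. Thus $\alpha\le bT/2$ and $\theta\le\min\{\eta^2T,1\}/\sqrt6$. Apply Lemma~\ref{lem:entropy} and note that $\frac12+12/\sqrt6<6$.
\end{proof}

\section{Discussion}

The separation can be read off the divergence $D_R(w_1,w_t)$, which an accurate step increases by $O(\eta)$. When $\nu>1$, this divergence grows like a power of the inverse of the smallest coordinate, so $T$ rounds can reach only polynomial curvature. For negative entropy it grows logarithmically, and the same budget reaches exponential curvature.

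Coordinate separability entered the induction only through Lemma~\ref{lem:gradient}. \citet{SSKM} ask about self-concordant barriers on general convex domains, and an analogue of that lemma would be a natural first step toward an answer.

\appendix

\section*{Appendix Structure}
Neither appendix is used in the proof of the separation. Appendix~\ref{app:stochastic} treats i.i.d.\ losses. Appendix~\ref{app:nu} shows that the constant in Theorem~\ref{thm:barrier} has to depend on $\nu$.

\section{Proof of Theorem~\ref{thm:stochastic}}\label{app:stochastic}

We keep the notation of Section~\ref{sec:entropy}. Let $\mu=\mathbb E\ell_1$, let $i^*$ minimize $\mu^i$, and write $\mu^*=\mu^{i^*}$. Put
\[
\lambda=\log d=\eta^2T,\qquad\Lambda=\log(dT^2/\delta)\ge\max\{\lambda,4\}.
\]
The hypothesis on $\epsilon$ says that $T\sqrt{de^\Lambda\epsilon}\le1/\sqrt6$, and we must show that $\eta\,\reg(w)=O(\lambda)$. By Hoeffding's inequality and a union bound, outside an event of probability at most $2dT^2e^{-2\Lambda}\le\delta$,
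\begin{equation}\label{eq:noise}
\eta\bigl|L_t^j-L_s^j-\mu^j(t-s)\bigr|\le2\sqrt{\lambda\Lambda|t-s|/T}\qquad\text{for all $j$ and all }0\le s,t\le T .
\end{equation}
Assume \eqref{eq:noise}. The rest of the argument is deterministic.

If $\Lambda\ge36\lambda$, note that each $\eta m(s,t)$ is within $2\sqrt{\lambda\Lambda}$ of $\eta\mu^*(t-s)$. So $\eta\alpha\le6\sqrt{\lambda\Lambda}\le\Lambda$, and Lemma~\ref{lem:entropy} with $D_R(w,w_1)\le\lambda$ finishes the proof. If $\Lambda<36\lambda$, it suffices to show $\eta\,\reg(w)=O(\Lambda)$, which we do in two steps. Define
\[
F_t=-\log\bigl(d\|y_t\|_\infty^2\bigr),\qquad G_t^j=F_t-\eta L_t^j .
\]
Say that $j$ \emph{leads} at time $s$ if $y_s^j=\|y_s\|_\infty$. Every arm leads at time $0$, and $F_0=0$.

\paragraph{Step 1.}
\emph{If $j$ leads at $s$, and $G_k^j\ge G_s^j-\Lambda$ for all $k$ from $s$ to $t$ (where $t<s$ is allowed), then $G_t^j\le G_s^j+2$.}

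Let $z_k=\sqrt d\,e^{\eta L_k^j/2}y_k^j$. Then $z_k\le e^{-G_k^j/2}$, with equality at $k=s$. By \eqref{eq:linear} and $N_k\le\sqrt d\,\|y_k\|_\infty$, each increment between $s$ and $t$ satisfies
\[
|z_k-z_{k-1}|\le\sqrt{d\epsilon}\,e^{-G_k^j/2}\le\sqrt{de^\Lambda\epsilon}\,z_s\le\frac{z_s}{2T}.
\]
Hence $e^{-G_t^j/2}\ge z_t\ge\frac12e^{-G_s^j/2}$, which proves the claim.

\paragraph{Step 2.}
Let $c=1024\Lambda/T^2$ and $Q(t)=\eta\mu^*t+ct^2$. We show that
\begin{equation}\label{eq:goal}
F_T\le Q(T)+\Lambda/4+2 .
\end{equation}
For $x\ge0$ we have $2\sqrt x\le\frac14+1024x^2$, as one sees by splitting at $x=\frac1{64}$. So the right side of \eqref{eq:noise} is at most $\Lambda/4+c(t-s)^2$. Let $s$ minimize $F_t-Q(t)$ over $t\in\{0,\dots,T\}$, and let $j$ lead at $s$. Either all $t\ge s$ or all $t\le s$ satisfy $\eta\mu^j(t-s)\le Q'(s)(t-s)$. For $t$ on that side of $s$,
\[
\eta(L_t^j-L_s^j)\le Q(t)-Q(s)+\Lambda/4\le F_t-F_s+\Lambda/4 .
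\]
So Step~1 applies from $s$ to the endpoint $u\in\{0,T\}$ on that side, giving $F_u-F_s\le\eta(L_u^j-L_s^j)+2$. With the first inequality of the last display, this yields
\[
F_u-Q(u)\le\min_t\{F_t-Q(t)\}+\Lambda/4+2 .
\]
If $u=T$, then \eqref{eq:goal} follows because $F_0-Q(0)=0$. If $u=0$, then $F_t\ge Q(t)-\Lambda/4-2$ for all $t$. Since $\eta L_t^{i^*}\le Q(t)+\Lambda/4$, we get $G_t^{i^*}\ge-\Lambda/2-2\ge-\Lambda$ for all $t$. Step~1 for $i^*$, from $0$ to $T$, gives $F_T\le\eta L_T^{i^*}+2$, and \eqref{eq:goal} follows again.

Finally, $N_T\ge\|y_T\|_\infty$ gives $-\log N_T^2\le F_T+\lambda\le\eta\mu^*T+O(\Lambda)$. By \eqref{eq:noise}, $\eta\ip{L_T}{w}\ge\eta\mu^*T-2\Lambda$ for every $w\in\Delta_d$. Now \eqref{eq:mix} gives $\eta\,\reg(w)=O(\Lambda)$. \qed

\section{Dependence on the barrier parameter}\label{app:nu}

Let $\cK=\Delta_2$ and $r''(x)=x^{-\nu}$, so that $c_1=c_2=1$. For an integer $n\ge16$, take
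\[
\eta=1/n,\qquad\nu=4096n^2,\qquad T=4^{\nu-3}n,\qquad\epsilon=\eta^44^{-\nu-2}.
\]
The base in \eqref{eq:threshold} equals $4^\nu$, and $\nu^2/(\nu-1)\le\nu+2$. So all hypotheses of \citet[Theorem~6]{SSKM} hold. We construct an $\epsilon$-approximate trajectory with
\[
\reg(w_1)\ge T/8=\sqrt\nu\,\eta T/512,
\]
although $D_R(w_1,w_1)=0$. Identify a point of $\Delta_2$ with its first coordinate, and put $f(x)=r(x)+r(1-x)$. Then $x^{-\nu}\le f''(x)\le2x^{-\nu}$ on $(0,\frac12]$. Define $a\in(0,\frac14)$ by $a^\nu=\epsilon/(2\eta^2)$.

In the first $T/2$ rounds the losses are zero. A move from $x\le\frac12$ to $x'\le x$ has error
\[
D_f(x',x)\le2\int_{x'}^x(z-x')z^{-\nu}\,dz\le\Bigl(\int_{x'}^xz^{-\nu/2}\,dz\Bigr)^2,
\]
where we used $(z-x')z^{-\nu/2}\le\int_{x'}^zv^{-\nu/2}\,dv$. So the move is allowed if the last integral in the display is at most $\sqrt\epsilon$. Since
\[
\frac1{\sqrt\epsilon}\int_a^{1/2}z^{-\nu/2}\,dz\le\frac{a^{-\nu/2}}{\nu\sqrt\epsilon}=\frac{\sqrt2\,\eta}{\nu\epsilon}=\frac{\sqrt2}{4}\,T<\frac T2,
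\]
the trajectory can reach $a$ in these rounds and wait there.

In the last $T/2$ rounds the loss is $(0,1)$ and the trajectory stays at $a$. To check that this is allowed, consider the convex function $H(h)=\phi_t(a+h)-\phi_t(a)=-\eta h+D_f(a+h,a)$. It vanishes at $0$ and is positive for $h<0$. On $[a,a+a/\nu]$ we have $f''\ge a^{-\nu}/e$. So for $0\le h\le a/\nu$,
\[
H(h)\ge-\eta h+\frac{h^2}{2ea^\nu}\ge-\frac{e\eta^2a^\nu}{2}\ge-\epsilon .
\]
The quadratic is positive at $h=a/\nu$, because $a^{1-\nu}\ge4^{\nu-1}\ge\nu$ and $2e\eta<1$. By convexity, $H$ stays positive beyond that point. Thus $a$ is an $\epsilon$-minimizer, and each of these rounds adds $\frac12-a\ge\frac14$ to $\reg(w_1)$.

\end{document}
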